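# The Price Of Learning To Stabilize From Offline Data With Limited Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Stabilizing an unknown linear system along one trajectory can drive the state exponentially far from the origin, while a sufficiently rich offline dataset removes this cost. We determine the cost for every dataset in between. At each frequency, we partition the sinusoidal trajectories of the system into a subspace that the data cover and a remainder. The *uncovered rank* $d$ is the largest dimension of the remainder under the best partition. We show that the dimension-free minimax peak of the trajectory is $\exp(\tilde\Theta(d))$, up to a polynomial change in the stabilizability parameter. The upper bound is attained under adversarial noise by a deterministic polynomial-time algorithm that keeps offline and online data in one buffer and is never told the partition. The lower bound holds for every dataset, against randomized learners, and without online noise. The uncovered rank is at most the number of inputs, and it can equal one even when the logs of every actuator have gaps.

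## 1 Introduction

A stabilizing controller for an unknown linear system can be learned online or offline. An online learner experiments on the running system and suffers the resulting transient. An offline learner works from logs, and succeeds only if they are rich enough. In many applications the logs exist, but **are not rich enough to determine a stabilizing controller**.

On the online side, Chen and Hazan (2021) stabilize controllable systems at a cost exponential in the size of the system, and prove that exponential cost is necessary. Hu et al. (2022) and Zhang et al. (2024) reduce the exponent to roughly the number of unstable modes and inputs, under spectral assumptions and with no noise or stochastic noise. More recently, Ho (2026) found the exact cost in a scalar problem, and Ran-Milo et al. (2026) studied prediction with few unstable modes. None of these results accounts for prior data.

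On the offline side, persistently exciting data suffice for control design (Willems et al., 2005; De Persis and Tesi, 2020), and van Waarde et al. (2020) characterize the datasets that determine a stabilizing gain. These are yes-or-no tests. Online experiment design (van Waarde, 2022) collects what identification requires, but counts samples rather than the transient. *This leaves open how much an insufficient dataset lowers the exponential cost of stabilization, and which property of the dataset decides it.*

We answer this with an idea from hybrid reinforcement learning. Building on Li et al. (2023), Tan and Xu (2024) place offline data in the buffer of an online algorithm. Their analysis partitions the state-action space, charges one part to offline coverage and the other to an online complexity measure, and then takes the best partition. The algorithm does not need to know that partition.

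**Our Contributions.** We show that for stabilization, the object to partition is the set of sinusoidal trajectories, separately at each frequency. Let $d$ be the online dimension of the best partition, and let $\kappa$ bound the system norm, the optimal control cost and the number of inputs.

- Theorem 1 gives an efficient algorithm whose peak is $\exp(O(\log\kappa+d\log^4\kappa))$. It assumes only stabilizability, and the state dimension does not appear.
- Theorem 2 shows that, for every dataset, every learner suffers a peak of $\exp(\Omega(d))$ on some system with parameter $\kappa^{O(1)}$ that is consistent with the data.

The main new difficulty is causality. Tan and Xu restrict errors to a partition by multiplying by an indicator. The indicator of a frequency band is not a causal filter, so a learner cannot act on such a restriction. Lemma 1 shows that causality costs only a logarithmic factor.

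We also use geometrically growing probes (Chen and Hazan, 2021), annealing of a discount factor (Lamperski, 2020; Perdomo et al., 2021), and regularized planning over recorded data (Coulson et al., 2019). Other tools are credited where they appear.

## 2 Problem Setup

**Notation.** Norms are Euclidean or operator norms unless marked otherwise, and $\|z\|_M^2=z^*Mz$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants. We have not optimized numerical exponents.

**Linear Systems.** The learner observes $x_t\in\mathbb R^n$ and chooses $u_t\in\mathbb R^m$ along a single trajectory
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \|x_0\|\le1,\quad \|w_t\|\le1 .$$
The matrices are unknown and the disturbances are adversarial. We write $z_t=(x_t,u_t)$ and call $\xi_t=(x_t,u_t,x_{t+1})$ a transition. The cost of learning is
$$\mathrm{Peak}=\sup_t\|z_t\| .$$

**Offline Data.** The learner also holds a finite list $\mathcal D$ of transitions $(z_i,x_i^+)$, collected in any way. Let $\mathbf Z$ have columns $z_i$, let $\mathbf W$ have columns $x_i^+-[A\ B]z_i$, and put $\Lambda=I+\mathbf Z\mathbf Z^\top$.

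**Assumption 1 (Admissibility).** The learner knows a number $\kappa\ge\max\{m,100\}$ such that:

1. $\|[A\ B]\|\le\kappa$ and $\|\mathbf W\|\le\kappa$;
2. from every state $x$, some noiseless trajectory has $\sum_t\|z_t\|^2\le\kappa^2\|x\|^2$.

We then call the system $\kappa$-admissible for $\mathcal D$. The second condition says that the solution of the Riccati equation has norm at most $\kappa^2$, and every stabilizable system satisfies it for some $\kappa$. Any $N_{\rm off}$ transitions with unit-bounded noise satisfy the bound on $\mathbf W$ after division by $\sqrt{N_{\rm off}}$.

## 3 Measures of Complexity

For $\zeta$ on the complex unit circle, let
$$\mathcal B(\zeta)=\{(x,u)\in\mathbb C^{n+m}:\ x=\zeta(Ax+Bu)\}.$$
These are the amplitudes $z$ for which $z_t=\zeta^{-t}z$ is a noiseless trajectory. Under Assumption 1 this space has dimension $m$. A *partition* is a choice of decomposition $\mathcal B(\zeta)=\mathcal B_{\rm off}(\zeta)\oplus\mathcal B_{\rm on}(\zeta)$ for each $\zeta$. No continuity in $\zeta$ is required.

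**Offline Complexity Measure.** We measure how poorly the data cover the offline part by
$$c_{\rm off}=\sup_{|\zeta|=1}\ \sup_{z\in\mathcal B_{\rm off}(\zeta),\,\|z\|\le1}\|z\|_{\Lambda^{-1}} .$$

**Online Complexity Measure.** We measure the remainder by $c_{\rm on}=\max_{|\zeta|=1}\dim\mathcal B_{\rm on}(\zeta)$.

**Definition 1 (Uncovered Rank).** The uncovered rank $d$ is the smallest value of $c_{\rm on}$ among partitions with $c_{\rm off}\le\kappa^{-310}$.

A direction therefore counts as covered once its signal-to-noise ratio exceeds a fixed polynomial in $\kappa$. Since $c_{\rm on}$ is a maximum over frequencies, gaps at different frequencies do not add up.

## 4 Online Stabilization From Offline Data

**An Algorithm With One Buffer.** The buffer starts as $\mathcal D$. Given its current contents, define the *novelty* of a vector $\xi\in\mathbb R^{2n+m}$ by
$$\nu(\xi)=\|\xi\|_{V^{-1}},\qquad V=I+\sum_{\xi'\in\text{buffer}}\xi'\xi'^\top .$$
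The algorithm doubles its horizon in each stage. Set $J=\lceil\log_2(4\kappa^2\log\kappa)\rceil$, $H_j=25\cdot2^j$ and $\bar H=H_J$. The discounts are $r_j=\kappa^{-2/2^j}$ for $0\le j<J$, and $r_J=1$. Put $\epsilon=\kappa^{-180}$ and $\lambda=\kappa^{-20}$.

> **Algorithm 1.** Start with gain $K=0$ and counter $i=0$. For $j=1,\dots,J$, with $H=H_j$ and $r=r_j$:
>
> 1. **Find the gaps.** For $v=(v_0,\dots,v_{H-1})\in\mathbb R^{mH}$, define the quadratic form
> $$v^\top\Psi v=\min_{x_0=0,\ x_1,\dots,x_H}\ \sum_{t<H}\nu(x_t,Kx_t+v_t,x_{t+1})^2 .$$
> Let $P$ project onto the eigenvectors of $\Psi$ with eigenvalue above $\epsilon^2$.
> 2. **Choose probes.** Apply Lemma 2 (Appendix A) to $P$, obtaining a subspace $\Omega\subseteq\mathbb R^m$.
> 3. **Probe.** For each $\omega$ in an orthonormal basis of $\Omega$, put $D=\kappa^{420i}$. Play $u=Kx+\kappa^{300}D\omega$ once, then $u=Kx$ for $H-1$ steps. Divide these $H$ transitions by $\kappa^{120}D$, append them to the buffer, and increase $i$ by one.
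> 4. **Plan.** Minimize $\sum_t r^{2t}\big(\|z_t\|^2+\lambda^{-2}\nu(\xi_t)^2\big)$ over all sequences with $z_0=(0,\omega)$ and $z_t=0$ for $t>\bar H$. The solution is linear in $\omega\in\mathbb R^m$. Write it as $\hat z_t=(\hat X_t\omega,\hat U_t\omega)$.
> 5. **Fit.** Replace $K$ by a minimizer, to accuracy $1/20$, of $\sum_{t=1}^{\bar H}r^t\|\hat U_t-K'\hat X_t\|$ over $\|K'\|\le\kappa$.
>
> After stage $J$, play $u=Kx$ forever.

Only Step 3 interacts with the system. The other steps consist of linear algebra and one semidefinite program, of size polynomial in $n$, $|\mathcal D|$ and $\kappa$.

**Main Result.** The number of probes is controlled by the best partition.

**Theorem 1 (Upper Bound).** *Under Assumption 1, Algorithm 1 makes*
$$N\le C\log\kappa\cdot\min\{m,\ d\log^2\kappa\}$$
*probes of at most $\kappa^4$ steps each, and $\mathrm{Peak}\le\kappa^{420N+22}$. Under its final gain, every noiseless trajectory satisfies $\sum_t\|z_t\|^2\le\kappa^{14}\|x_0\|^2$.*

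The proof is in Appendix A. When $d=0$, the algorithm makes no probes and its peak is polynomial in $\kappa$. With an empty dataset, its peak is $\exp(O(m\log^2\kappa))$.

## 5 Case Studies

We bound $d$ for three kinds of incomplete logs. Proofs are in Appendix C.

### 5.1 Missing Directions.

**Proposition 1.** *If $\Lambda$ has at most $q$ eigenvalues below $\kappa^{620}$, then $d\le q$.*

Data that miss persistent excitation by $q$ directions therefore leave a cost of $\exp(\tilde O(q))$. This parallels the linear MDP bound of Tan and Xu.

### 5.2 Untested Actuators.

Let $K_b$ be one gain, unknown to the learner, whose noiseless trajectories satisfy $\sum_t\|z_t\|^2\le\kappa^2\|x_0\|^2$.

**Proposition 2.** *Fix $m-q$ orthonormal inputs $\omega$. Suppose that $\mathcal D$ consists of one noisy run for each, of length $\lceil\kappa^4\rceil$, with $z_0=(0,\kappa^{400}\omega)$ and $u=K_bx$ afterwards, divided by $\sqrt{N_{\rm off}}$. Then $d\le q$.*

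Here the logs may miss arbitrarily many state directions. Only the number of untested actuators enters the exponent.

### 5.3 Untested Frequency Bands.

**Proposition 3.** *Suppose that the system consists of $m$ decoupled single-input plants. Suppose that the sinusoids of plant $i$ satisfy $\|z\|_{\Lambda^{-1}}\le\kappa^{-310}\|z\|$ at all frequencies outside an arc $I_i$. If no point lies in more than $q$ arcs, then $d\le q$.*

With disjoint arcs, $d\le1$ although every actuator may have an untested band. This is where it matters that the partition can vary with the frequency.

## 6 A Lower Bound for General Algorithms

Theorem 1 holds in every state dimension, so we compare it with the best dimension-free guarantee. We regard $\mathcal D$ as a dataset in any dimension $n'\ge n$ by padding its states with zeros.

**Theorem 2 (Lower Bound).** *Let $(A,B)$ be $\kappa$-admissible for $\mathcal D$, with uncovered rank $d$. For every randomized learner there is a system of dimension at most $n+\kappa^C$ that is $\kappa^C$-admissible for $\mathcal D$, and an initial state, such that with $w_t\equiv0$,*
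$$\Pr\big(\mathrm{Peak}\ge e^{cd-1}\big)\ge 3/4 .$$

The proof, in Appendix B, attaches slowly growing modes to the signals that the data fail to cover. To stop them, the learner must solve a $d\times d$ linear system, about which a single trajectory reveals information too slowly.

Now consider all systems, of any dimension $n'\ge n$, that are $\kappa$-admissible for $\mathcal D$. Let $d_\kappa(\mathcal D)$ be their largest uncovered rank. Let $\mathrm{Peak}^\star_\kappa(\mathcal D)$ be the infimum of the bounds that some learner meets on each of them with probability at least $1/2$. The two theorems give the following.

**Corollary 1.** *For every dataset with a $\kappa$-admissible system,*
$$\log\mathrm{Peak}^\star_\kappa(\mathcal D)\le C\big(\log\kappa+d_\kappa(\mathcal D)\log^4\kappa\big),\qquad \log\mathrm{Peak}^\star_{\kappa^C}(\mathcal D)\ge c\,d_\kappa(\mathcal D)-1 .$$

## 7 Conclusion and Discussion

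The value of an offline dataset for stabilization is governed by the dimension it leaves uncovered at the worst frequency. A learner can attain this rate without being told the partition, by pooling its data and probing what remains novel.

**Limitations and Future Work.** The exponents in Corollary 1 differ by a factor of $\log^4\kappa$, and the two sides use polynomially related values of $\kappa$. The second gap can be large when many directions have a signal-to-noise ratio within a polynomial factor of the coverage threshold. The lower bound adds state coordinates that are zero in the logs, so a fixed small state dimension may allow a smaller peak. We have treated only fully observed systems, and our numerical exponents are far from practical.

## A Proof of Theorem 1

We need two lemmas, both proved in Appendix D. Write $\mathcal H^2$ for the space of power series with square-summable coefficients. For $a\in\mathbb R^H$, the vector $a\otimes e_i\in\mathbb R^{mH}$ is the scalar signal $a$ applied to input $i$. For an orthogonal projector $P$ on $\mathbb R^{mH}$, put
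$$\tau(P)=\max_{\|a\|=1}\sum_{i=1}^m\|P(a\otimes e_i)\|^2 .$$

**Lemma 1.** *Let $F$ be a rational matrix function with $m$ columns and no poles in the closed unit disc. Suppose that $\log\det(I+F^*F)\le\gamma$ on the unit circle, where $\gamma>0$. Let $\Psi\succeq0$ satisfy $v^*\Psi v\le\|F\tilde v\|^2_{\mathcal H^2}$ whenever $v$ lists the first $H$ coefficients of $\tilde v\in\mathcal H^2(\mathbb C^m)$. If $P$ projects onto the eigenvectors of $\Psi$ with eigenvalue above $1$, then $\tau(P)\le24\gamma$.*

**Lemma 2.** *Given $P$, one can compute in deterministic polynomial time a subspace $\Omega\subseteq\mathbb R^m$ of dimension at most $\lceil(1+2\tau(P))\log(4mH)\rceil$ with the following property. Every $v\in\mathbb R^{mH}$ splits as $v'+v''$, where each $v'_t\in\Omega$, $Pv''=0$, and $\|v'\|\le4m\sqrt{mH}\|v\|$. If $P=0$, then $\Omega=\{0\}$.*

**Preliminaries.** Write $\|z\|_r^2=\sum_tr^{2t}\|z_t\|^2$. For a gain $K$, let $Z^K_t\omega$ and $\Xi^K_t\omega$ be the pair $z_t$ and the transition $\xi_t$ of the noiseless trajectory with $z_0=(0,\omega)$ and $u=Kx$ afterwards. Note that $\|\Xi_t^K\|\le2\kappa\|Z_t^K\|$. By linearity, every noiseless trajectory with $x_0=0$ satisfies
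$$\xi_t=\sum_{s\le t}\Xi^K_{t-s}(u_s-Kx_s).\tag{1}$$

For $r\le1$, let $K_r$ be the optimal gain for the cost $\|z\|_r^2$. Its value function lies between $\|x\|^2$ and $\kappa^2\|x\|^2$. Hence $\|K_r\|\le\kappa$, and the discounted value contracts by a factor $1-\kappa^{-2}$ in each step. Along its noiseless trajectories,
$$r^t\|z_t\|\le\kappa e^{-t/2\kappa^2}\|x_0\|,\qquad r^t\|Z_t^{K_r}\|\le2\kappa^2e^{-t/2\kappa^2}.\tag{2}$$
We often use $\sum_te^{-t/2\kappa^2}\le3\kappa^2$.

Write $K_\star,Z^\star,\Xi^\star$ for the case $r=1$. Put $Z^\star(\zeta)=\sum_tZ_t^\star\zeta^t$, and define $\Xi^\star(\zeta)$ likewise. Since $I-\zeta(A+BK_\star)$ is invertible for $|\zeta|\le1$, the map $Z^\star(\zeta)$ is a bijection from $\mathbb C^m$ to $\mathcal B(\zeta)$. Its norm is at most $6\kappa^4$, and its inverse is $(x,u)\mapsto u-K_\star x$.

The schedule satisfies
$$\bar H\le\kappa^4/10,\qquad r_{j-1}^{-H_j}=\kappa^{100},\qquad r_j^{H_j}e^{-H_j/2\kappa^2}\le\kappa^{-50}.\tag{3}$$

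Novelty is at most the Euclidean norm, is at most $1$ on stored vectors, and only decreases as the buffer grows. The rescaled online disturbances have total squared norm at most $1$. So for $L=[-A\ \,{-B}\ \,I]$ we have $\|LVL^\top\|\le(\kappa^2+1)+\kappa^2+1\le4\kappa^2$. Consequently, at all times and for every triple,
$$\|x^+-Ax-Bu\|\le2\kappa\,\nu(x,u,x^+).\tag{4}$$

Call a gain $K$ *$r$-good* if $\|K\|\le\kappa$ and its noiseless trajectories satisfy $\|z\|_r\le\kappa^7\|x_0\|$. The zero gain is $r_0$-good. We show that stage $j$ turns an $r_{j-1}$-good gain $K$ into an $r_j$-good one.

**Size of the probes.** By (3), noiseless trajectories under $K$ satisfy $\|z_t\|\le\kappa^{107}\|x_0\|$ for $t\le H$. Put $G=\kappa^{120}$. By superposition, a trajectory with inputs $u_t=Kx_t+v_t$ and disturbances $e_t$ satisfies
$$\max_{t<H}\|\xi_t\|\le G\max\{\|x_0\|,\ \max_t\|v_t\|,\ \max_t\|e_t\|\}.\tag{5}$$
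A probe that starts from $\|x\|\le D$ thus stays below $\kappa^{420}D$. By induction, every probe does start from $\|x\|\le D$.

By (5), the transition stored at step $t$ of a probe equals $\epsilon^{-1}\Xi_t^K\omega$ plus a vector of norm at most $1$. After the probe, therefore,
$$\nu(\Xi_t^K\omega)\le2\epsilon\qquad(t<H).\tag{6}$$

**Number of probes.** This is the only step that uses the partition. Let $V_0$ and $\nu_0$ refer to the initial buffer. Any $z$ can be written as $\mathbf Za+e$ with $\|a\|^2+\|e\|^2=\|z\|_{\Lambda^{-1}}^2$. The transition $(z,[A\ B]z)$ is then the combination $a$ of the offline transitions plus $(e,[A\ B]e-\mathbf Wa)$. Hence
$$\nu_0(z,[A\ B]z)\le2\kappa\|z\|_{\Lambda^{-1}}.\tag{7}$$

Define
$$Q(\zeta)=\sum_{t<H}[-K_\star\ \ I]\,Z_t^K\zeta^t,\qquad F(\zeta)=\epsilon^{-1}V_0^{-1/2}\,\Xi^\star(\zeta)Q(\zeta).$$
By (1), the first $H$ coefficients of $\Xi^\star Q$ are the matrices $\Xi_t^K$. Let $\xi_t(v)=\sum_{s\le t}\Xi^K_{t-s}v_s$ be the true response to $v$. It is feasible in Step 1, so $\epsilon^{-2}v^*\Psi v\le\|F\tilde v\|_{\mathcal H^2}^2$ for every extension $\tilde v$ of $v$.

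On the unit circle $\|Q\|\le G$, so $\|F\|\le\kappa^{306}$. Take the best partition. The inputs $\omega$ with $Z^\star(\zeta)Q(\zeta)\omega\in\mathcal B_{\rm off}(\zeta)$ form a subspace of codimension at most $d$. On that subspace, (7) gives
$$\|F(\zeta)\omega\|\le\epsilon^{-1}\cdot2\kappa\cdot\kappa^{-310}\cdot6\kappa^4G\,\|\omega\|\le\kappa^{-4}\|\omega\|.$$

If $d=0$, then $\Psi\preceq\epsilon^2I$, so $P=0$ and there are no probes. Otherwise, we bound the online and offline singular values separately:
$$\log\det(I+F^*F)\le d\log(1+\kappa^{612})+m\kappa^{-8}\le Cd\log\kappa .$$
Lemma 1, applied to $\epsilon^{-2}\Psi$, and Lemma 2 give $\dim\Omega\le Cd\log^2\kappa$. Also $\dim\Omega\le m$.

**Coverage after probing.** Let $\psi(v)^2=v^\top\Psi v$. By (4), the minimizer in Step 1 is a true trajectory with disturbances of norm at most $2\kappa\psi(v)$. So (5) gives $\nu(\xi_t(v))\le3\kappa G\psi(v)$.

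Split $v=v'+v''$ as in Lemma 2. Both parts have norm at most $\kappa^4\|v\|$, and $\psi(v'')\le\epsilon\|v''\|$. Using (6) for $v'$, we obtain after Step 3
$$\nu(\xi_t(v))\le2\epsilon\sqrt{mH}\|v'\|+3\kappa G\epsilon\|v''\|\le4\kappa^{-55}\|v\|\qquad(t<H).$$

For a unit vector $\omega$, the trajectory $Z^\star\omega$ is the response to $v=u-Kx$, and $\|v\|\le4\kappa^3$. Hence $\|V^{-1/2}\Xi_t^\star\|\le\kappa^{-48}$ for $t<H$. For $t\ge H$ we use (2) and (3). Together these give
$$\sum_tr^t\|V^{-1/2}\Xi_t^\star\|\le H\kappa^{-48}+12\kappa^5\kappa^{-50}\le2\kappa^{-44}.$$
By (1) with $K_\star$ and Young's convolution inequality, every noiseless trajectory with $x_0=0$ satisfies
$$\|\nu(\xi)\|_r\le4\kappa^{-43}\|z\|_r\le\lambda^2\|z\|_r.\tag{8}$$

**Accuracy of the plan.** Fix a unit vector $\omega$. Let $z^\circ=Z^{K_r}\omega$ and $a=\|z^\circ\|_r\in[1,2\kappa^2]$. Truncating $z^\circ$ after time $\bar H$ raises $\|\nu(\xi)\|_r$ by at most $2\kappa^{-47}\le\lambda^2a$. By (8), the optimum in Step 4 is therefore at most $(1+4\lambda^2)a^2$. It follows that
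$$\|\hat z\|_r\le(1+\lambda)a,\qquad\|\nu(\hat\xi)\|_r\le2\lambda a .$$

By (4), the residuals $e_t=\hat x_{t+1}-[A\ B]\hat z_t$ satisfy $\|e\|_r\le4\kappa\lambda a$. Let $\Delta$ be the trajectory under $K_r$ with zero initial state and disturbances $e$. By (2) and Young's inequality, $\|\Delta\|_r\le12\kappa^4\lambda a$.

The sequence $\hat z-\Delta$ is a noiseless trajectory starting at $(0,\omega)$. Such trajectories form an affine space, whose element of least norm is $z^\circ$. By Pythagoras,
$$\|\hat z-\Delta-z^\circ\|_r^2\le\big((1+13\kappa^4\lambda)^2-1\big)a^2\le39\kappa^4\lambda a^2 .$$
Hence $\|\hat z-z^\circ\|_r\le\kappa^{-5}$.

**The new gain.** Write $Z_t^{K_r}=(X_t,U_t)$, so that $X_0=0$ and $U_t=K_rX_t$ for $t\ge1$. For any gain of norm at most $\kappa$, replacing $(\hat X_t,\hat U_t)$ by $(X_t,U_t)$ changes the objective of Step 5 by at most $\bar H\cdot2\kappa\cdot\kappa^{-5}\le1/5$. Comparing with $K_r$, and using (2) for $t>\bar H$, the fitted gain $K'$ satisfies
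$$\sum_tr^t\|(K'-K_r)X_t\|\le\tfrac25+\tfrac1{20}+12\kappa^{-45}\le\tfrac12 .$$

A noiseless trajectory under $K'$ is a trajectory under $K_r$ with additional input $v_t=(K'-K_r)x_t$. On every finite horizon, Young's inequality gives $\|v\|_r\le2\kappa^2\|x_0\|+\frac12\|v\|_r$. Therefore
$$\|z\|_r\le(\kappa+6\kappa^4\cdot4\kappa^2)\|x_0\|\le\kappa^7\|x_0\|,$$
and $K'$ is $r_j$-good.

**Conclusion.** Summing over the $J=O(\log\kappa)$ stages bounds $N$. The final gain is $1$-good, so the argument for (2) shows that its noiseless trajectories satisfy $\|z_t\|\le\kappa^7e^{-t/2\kappa^{14}}\|x_0\|$. The actual trajectory stays below $\kappa^{420N}$ while probing, and below $\kappa^{420N+7}+3\kappa^{21}$ afterwards. ∎

## B Proof of Theorem 2

A unit initial state gives $\mathrm{Peak}\ge1$, so we may assume that $d$ exceeds a large absolute constant. Like Braverman et al. (2020) and Chen and Hazan (2021), we treat observations as adaptive products with a Gaussian matrix. Here the learner sees far more than $d$ products, so we bound their information content instead of their number.

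**The uncovered signal.** By Definition 1, there is a frequency $\zeta_1$ at which the restriction of $\Lambda^{-1/2}$ to $\mathcal B(\zeta_1)$ has $d$ singular values above $\kappa^{-310}$. Let $U$ hold the corresponding left singular vectors, and put $\Pi=U^*\Lambda^{-1/2}$. Then
$$\|\Pi\|\le1,\qquad\|\Pi\mathbf Z\|\le1,\qquad\sigma_d(\Pi Z^\star(\zeta_1))\ge\kappa^{-311}/2 .$$
By (2), $Z^\star$ is $\kappa^7$-Lipschitz on the closed disc. With $\ell=\lceil\kappa^{320}\rceil$, we can thus choose $\zeta_0$ within $5/\ell$ of $\zeta_1$ such that
$$|\zeta_0|=e^{-1/\ell},\qquad|\mathrm{Im}\,\zeta_0|\ge1/\ell,\qquad\sigma_d(\Pi Z^\star(\zeta_0))\ge\kappa^{-312}.$$

**The hard systems.** Put $k=\lfloor d/2000\rfloor$, $T=k\ell$ and $s_t=\Pi z_t\in\mathbb C^d$. Keep the dynamics of $x$. Add a shift register holding $s_{t-1},\dots,s_{t-2T}$, and a vector $y\in\mathbb C^d$ with
$$y_{t+1}=\zeta_0^{-1}y_t+\ell^{-3}\sum_{j=0}^{2T}b_js_{t-j}.$$
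Each complex coordinate is a pair of real ones. The matrix $\mathbf b=[b_0\ \cdots\ b_{2T}]$ has independent standard complex Gaussian entries. Initially $y_0=e_1$ and all other coordinates vanish. The learner may know everything except $\mathbf b$.

Let $b(\zeta)=\sum_jb_j\zeta^j$ and $\alpha^2=\sum_{j\le2T}|\zeta_0|^{2j}\in[1,2\ell]$. Then $\Gamma=b(\zeta_0)/\alpha$ is a standard Gaussian $d\times d$ matrix. With probability at least $0.97$,
$$\|\mathbf b\|_F\le10d\sqrt{2T+1},\qquad\|\Gamma\|\le10d,\qquad\sigma_{\min}(\Gamma)\ge1/(10d).\tag{9}$$
The first two bounds follow from Markov's inequality. For the third, each column lies within distance $\delta$ of the span of the others with probability at most $\delta^2$. Take $\delta=1/(10\sqrt d)$, and use that $\sigma_{\min}$ is at least the smallest such distance divided by $\sqrt d$.

**Admissibility.** Assume (9). The system norm is $\kappa^{O(1)}$. So is the norm of the offline residuals, since their new rows are $-\Pi\mathbf Z$ and $-\ell^{-3}b_0\Pi\mathbf Z$.

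From any unit initial state, play $u=K_\star x$, adding real vectors $p$ at time $0$ and $q$ at time $1$. The generating function of $y$ satisfies
$$(1-\zeta/\zeta_0)\,y(\zeta)=f(\zeta)+\ell^{-3}\zeta\, b(\zeta)\,\Pi Z^\star(\zeta)(p+q\zeta).$$
Here $f$ collects the effect of the initial state. It is analytic and bounded by $\kappa^{O(1)}$ on the closed disc.

By (9) and the choice of $\zeta_0$, there are real $p,q$ of norm $\kappa^{O(1)}$ that make the right side vanish at $\zeta_0$. Then $y(\zeta)$ is analytic on the closed disc. On the unit circle $|1-\zeta/\zeta_0|\ge1/\ell$, so Parseval's identity bounds the energy of $y$ by $\kappa^{O(1)}$. The same bound holds for $z$ and the register, by (2). The system is therefore $\kappa^C$-admissible.

**Information arrives slowly.** Fix the learner's random seed. Step $t$ reveals only $\mathbf b\phi_t$, where $\phi_t=(s_t,\dots,s_{t-2T})$ is already known. Let $P_t$ project onto the span of $\phi_0,\dots,\phi_{t-1}$. Write $\Gamma=\mathbf bE$, where the isometry $E$ stacks the blocks $\zeta_0^jI/\alpha$.

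Given the first $t$ steps, $\Gamma$ has the law of $\mu_t+\Gamma'\Sigma_t^{1/2}$, where $\Gamma'$ is an independent standard Gaussian matrix and
$$\mu_t=\mathbf bP_tE,\qquad\Sigma_t=E^*(I-P_t)E .$$
Each step has the form
$$\mu_{t+1}=\mu_t+ga^*,\qquad\Sigma_{t+1}=\Sigma_t-aa^*,\tag{10}$$
where $a$ is determined by the past and $g$ is a fresh standard Gaussian vector. We claim that on every trajectory,
$$-\log\det\Sigma_T\le\iota:=2k+1.\tag{11}$$

We use a unitary version of the order-basis recursion of Beckermann and Labahn (1994). Let $s(\zeta)=\sum_ts_t\zeta^t$ and $\Theta_0=I$. Suppose that $\Theta_ts$ is divisible by $\zeta^t$. Choose a unit vector $p$ whose span contains its coefficient of $\zeta^t$, and set $\Theta_{t+1}=(I-pp^*+\zeta pp^*)\Theta_t$. Then $\Theta_{t+1}s$ is divisible by $\zeta^{t+1}$.

The polynomial $\Theta=\Theta_T$ has degree at most $T$, is unitary on the unit circle, and has determinant $\zeta^T$. So the coefficient vectors of the rows of $\zeta^j\Theta$, for $0\le j\le T$, are orthonormal and annihilate $\phi_0,\dots,\phi_{T-1}$. Hence
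$$\Sigma_T\succeq\alpha^{-2}\sum_{j\le T}|\zeta_0|^{2j}\,\Theta(\zeta_0)^*\Theta(\zeta_0)\succeq(1-e^{-2k})\,\Theta(\zeta_0)^*\Theta(\zeta_0).$$
Since $|\det\Theta(\zeta_0)|^2=e^{-2k}$ and $d$ is large, (11) follows.

The next lemma, proved in Appendix D, says that this is too little information to solve $\Gamma\sigma=-e_1$ accurately.

**Lemma 3.** *Let $\mu_0=0$ and $\Sigma_0=I_d$ evolve by (10). Suppose that $-\log\det\Sigma_T\le\iota\le d/800$ almost surely, and that $d\ge4000$. Then, with probability at least $0.9$,*
$$\rho^2:=\min_\sigma\big(\|e_1+\mu_T\sigma\|^2+d\,\sigma^*\Sigma_T\sigma\big)\ge e^{-\iota/4-5}.$$

**A small peak would solve the linear system.** Suppose that the peak is a finite number $R$. Then $\zeta_0^ty_t\to0$, which means that $e_1+\ell^{-3}\zeta_0\alpha\,\Gamma s(\zeta_0)=0$. The vector $\sigma=\ell^{-3}\zeta_0\alpha\sum_{t<T}s_t\zeta_0^t$ is determined by the first $T$ steps. Under (9),
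$$\|e_1+\Gamma\sigma\|\le\ell^{-3}\alpha\cdot10d\cdot R\sum_{t\ge T}e^{-t/\ell}\le Re^{-k}.$$

Given those $T$ steps, $e_1+\Gamma\sigma$ is Gaussian with covariance proportional to $I_d$. Its squared norm has mean at least $\rho^2$, and variance at most $2/d$ times the square of that mean. By Chebyshev's inequality, it is at least $\rho^2/2$ with probability at least $1-8/d$.

With probability at least $3/4$, therefore, (9) holds and
$$R\ge e^k\rho/\sqrt2\ge e^{3k/4-3}.$$
Averaging over $\mathbf b$ gives one matrix that satisfies (9) and for which this bound holds with probability at least $3/4$ over the seed. ∎

## C Proofs of Case Studies

**Proposition 1.** Let $\mathcal B_{\rm off}(\zeta)$ be the intersection of $\mathcal B(\zeta)$ with the span of the eigenvectors of $\Lambda$ whose eigenvalues are at least $\kappa^{620}$. It has codimension at most $q$ in $\mathcal B(\zeta)$, and $c_{\rm off}\le\kappa^{-310}$. ∎

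**Proposition 2.** The bounds (2) hold for $K_b$ with $r=1$. Before rescaling, each logged pair is thus $\kappa^{400}Z_t^{K_b}\omega$ plus a vector of norm at most $3\kappa^3$. For logged times and inputs,
$$\|Z_t^{K_b}\omega\|_{\Lambda^{-1}}\le\kappa^{-400}\big(\sqrt{N_{\rm off}}+3\kappa^3\big).$$
The remaining times contribute at most $6\kappa^4e^{-\kappa^2/2}$ in total. Summing gives $\|Z^{K_b}(\zeta)\omega\|_{\Lambda^{-1}}\le\kappa^{-380}\|\omega\|$ on the span of the tested inputs. Let $\mathcal B_{\rm off}(\zeta)$ be the image of this span under $Z^{K_b}(\zeta)$. Since $\|\omega\|\le2\kappa\|Z^{K_b}(\zeta)\omega\|$, it has dimension $m-q$, and $c_{\rm off}\le\kappa^{-310}$. ∎

**Proposition 3.** Here the logs are those of the individual plants, so $\Lambda$ is block diagonal. The space $\mathcal B(\zeta)$ is the orthogonal sum of one line from each plant. Put the line of plant $i$ in the online part exactly when $\zeta\in I_i$. ∎

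## D Technical Lemmas

### D.1 Proof of Lemma 1

We use spectral factorization (Youla, 1961). A rational matrix function that is finite and positive definite on the unit circle equals $O^*O$ there, for some $O$ such that $O$ and $O^{-1}$ are analytic near the closed disc. Apply this to $I+F^*F$, and let $\Phi=O^{-1}$.

On the circle, $\|\Phi\|\le1$ and $|\det\Phi|^2\ge e^{-\gamma}$. Both bounds extend to the disc by the maximum principle. Since $1-x\le-\log x$,
$$0\le m-\|\Phi(\zeta)\|_F^2\le\gamma\qquad(|\zeta|\le1).\tag{12}$$

Below, norms of functions are $L^2$ norms on the circle, with the Frobenius norm for matrices. Let $\mathcal P_+$ project onto $\mathcal H^2$, and let $\mathcal P_-=I-\mathcal P_+$. For $f\in\mathcal H^2$, the series $\tilde v=\Phi f$ satisfies $\|\tilde v\|^2+\|F\tilde v\|^2=\|f\|^2$. Its truncation $v$ therefore has $v^*(I+\Psi)v\le\|f\|^2$. For any vector polynomial $w$ of degree below $H$,
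$$w^*(I+\Psi)^{-1}w\ge\sup_f\big(2\,\mathrm{Re}\langle w,\Phi f\rangle-\|f\|^2\big)=\|\mathcal P_+(\Phi^*w)\|^2 .$$

Identify a unit vector $a\in\mathbb R^H$ with a scalar polynomial. Take $w=ae_i$ and sum over $i$. Since $\frac12P\preceq I-(I+\Psi)^{-1}$, (12) gives
$$\tfrac12\sum_i\|P(a\otimes e_i)\|^2\le m-\|\mathcal P_+(a\Phi^*)\|^2\le\gamma+\|\mathcal P_-(a\Phi^*)\|^2.\tag{13}$$

It remains to bound a Hankel operator. We follow Treil's (2015) proof of a theorem of Bonsall (1984), which rests on a lemma of Uchiyama.

Let $d\mu=\frac2\pi\log\frac1{|\zeta|}\,d\mathrm{Area}$ on the disc. Green's formula states that the mean of a smooth function $f$ on the circle equals $f(0)+\int\partial\bar\partial f\,d\mu$. In particular, $\int\|h'\|_F^2\,d\mu\le\|h\|^2$ for any scalar or matrix polynomial $h$.

By (12), the function $\varphi=(\|\Phi\|_F^2-m)/\gamma$ takes values in $[-1,0]$. Moreover,
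$$\partial\bar\partial\big(e^\varphi\|h\|_F^2\big)=e^\varphi\big(\|h\|_F^2\,\partial\bar\partial\varphi+\|h'+h\,\partial\varphi\|_F^2\big)\ge\frac{\|h\|_F^2\|\Phi'\|_F^2}{e\gamma}.$$
Green's formula now yields $\int\|h\|_F^2\|\Phi'\|_F^2\,d\mu\le e\gamma\|h\|^2$.

Let $h$ be a matrix polynomial with $h(0)=0$ and $\|h\|\le1$. By Green's formula and Cauchy–Schwarz, the mean of $\mathrm{tr}(ah\Phi^*)$ on the circle has modulus
$$\Big|\int\mathrm{tr}\big((a'h+ah')\Phi'^*\big)\,d\mu\Big|\le2\sqrt{e\gamma}.$$
The supremum of this modulus over $h$ is $\|\mathcal P_-(a\Phi^*)\|$. So (13) gives $\tau(P)\le2(1+4e)\gamma\le24\gamma$. ∎

### D.2 Proof of Lemma 2

We derandomize an iteration in the style of randomized Kaczmarz (Strohmer and Vershynin, 2009). Put $E_i=P(I_H\otimes e_i)$. Then $\sum_iE_iE_i^\top=P$ and $\|\sum_iE_i^\top E_i\|=\tau:=\tau(P)$.

For $\omega\in\{\pm1\}^m$, let
$$X_\omega=P(I_H\otimes\omega\omega^\top)P=P+\sum_{i<j}\omega_i\omega_j(E_iE_j^\top+E_jE_i^\top).$$
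For uniform signs, $\mathbb EX_\omega=P$. Using $(Y+Y^\top)^2\preceq2(YY^\top+Y^\top Y)$,
$$\mathbb E(X_\omega-P)^2\preceq2\sum_{i,j}E_iE_j^\top E_jE_i^\top\preceq2\tau P .$$
With $\eta=1/(1+2\tau)$, it follows that $\mathbb E(P-\eta X_\omega)^2\preceq(1-\eta)P$.

Start from $R_0=P$. Choose $\omega_k$ so that $R_k=(P-\eta X_{\omega_k})R_{k-1}$ satisfies $\|R_k\|_F^2\le(1-\eta)\|R_{k-1}\|_F^2$. This squared norm is a quartic polynomial in the signs, so the method of conditional expectations finds $\omega_k$ in polynomial time. Stop at the first index $q\ge0$ with $\|R_q\|_F\le1/2$, and let $\Omega$ be the span of $\omega_1,\dots,\omega_q$. Then $q\le\lceil\eta^{-1}\log(4mH)\rceil$, and $q=0$ if $P=0$.

The matrix $S=\eta\sum_{k=1}^{q}(I_H\otimes\omega_k\omega_k^\top)R_{k-1}$ maps into $\mathbb R^H\otimes\Omega$. Geometric decay gives $\|S\|\le2m\sqrt{mH}$, and telescoping gives $PS=P(I-R_q)$. So $v'=S(I-R_q)^{-1}v$ satisfies $Pv'=Pv$ and $\|v'\|\le4m\sqrt{mH}\|v\|$. ∎

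### D.3 Proof of Lemma 3

Let $M_t=I+\mu_t\Sigma_t^{-1}\mu_t^*/d$, and let $M_t'$ be $M_t$ without its first row and column. The ridge regression identity and Cramer's rule give
$$\rho^2=e_1^*M_T^{-1}e_1=\det M_T'/\det M_T .$$

Steps with $a=0$ change nothing. For the others, put $\theta_t=a^*\Sigma_t^{-1}a$ and $p=\mu_t\Sigma_t^{-1}a/\sqrt{\theta_t}$. Then $\prod_t(1-\theta_t)=\det\Sigma_T\ge e^{-\iota}$, so $\sum_t\theta_t\le\iota$. The Sherman–Morrison formula gives
$$M_{t+1}=M_t-\frac{pp^*}d+\frac{(p+\sqrt{\theta_t}g)(p+\sqrt{\theta_t}g)^*}{d(1-\theta_t)},\qquad M_t-\frac{pp^*}d\succeq I .$$
With $W=(M_t-pp^*/d)^{-1}$, the matrix determinant lemma gives
$$\frac{\det M_{t+1}}{\det M_t}=\frac{Y_t}{1-\theta_t},\qquad Y_t=\frac{d(1-\theta_t)+\|p+\sqrt{\theta_t}g\|_W^2}{d+\|p\|_W^2}.$$
Since $0\preceq W\preceq I$, conditionally on the past,
$$\mathbb E_tY_t=1-\frac{\theta_t(d-\mathrm{tr}\,W)}{d+\|p\|_W^2}\le1,\qquad\mathrm{Var}_t\,Y_t=\frac{\theta_t^2\,\mathrm{tr}\,W^2+2\theta_t\|Wp\|^2}{(d+\|p\|_W^2)^2}\le\frac{2\theta_t}d .$$
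The same formulas hold for $M'_t$, after deleting the first entries of $p$ and $g$. Call the resulting quantities $W'$ and $Y'_t$. The factors $1-\theta_t$ cancel, so $\rho^2=\prod_tY_t'/\prod_tY_t$.

The partial products of $Y_t$ form a nonnegative supermartingale. By Ville's inequality, they all stay below $20$ with probability at least $0.95$. On this event, $\log\det M_t'\le\log\det M_t\le\iota+3$. Hence
$$\mathrm{tr}\,W'\ge\mathrm{tr}\,(M_t')^{-1}\ge d-1-\log\det M_t'\ge d-\iota-4,$$
and so $0\le1-\mathbb E_tY_t'\le\theta_t/8$.

The martingale differences $\delta_t=Y_t'-\mathbb E_tY_t'$ satisfy $\mathbb E\sum_t\delta_t^2\le2\iota/d\le1/400$. With probability at least $0.95$, therefore, $\sum_t\delta_t^2\le1/16$ and $|\sum_t\delta_t|\le1$.

On both events, $|Y_t'-1|\le3/8$. The inequality $\log(1+x)\ge x-x^2$ then gives
$$\sum_t\log Y_t'\ge-\frac\iota8-1-2\Big(\frac\iota{64}+\frac1{16}\Big)\ge-\frac\iota4-2 .$$
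Together with $\prod_tY_t\le20$, this shows that $\rho^2\ge e^{-\iota/4-5}$ with probability at least $0.9$. ∎
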